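\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\SupFDR}{SupFDR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Online multiple testing without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter draws $T$ disjoint random batches of equal size from a finite population. She tests one hypothesis on each batch in turn, and may stop an experiment in the light of earlier ones. Xu and Ramdas name sampling without replacement as a reason to control the online false discovery rate (FDR) under arbitrary dependence, which costs the LOND algorithm a factor of order $\log T$. We determine how much of this cost is needed in the design above.

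For anytime-valid p-values and nonincreasing discount sequences, we find the worst-case FDR of LOND for every $T$ and every level $\alpha$, up to universal constants. As $\alpha\to0$, the inflation is of order $\log\log(1/\alpha)$ if $T\ge1/\alpha$. If $T=\lceil\alpha^{-\beta}\rceil$ for a fixed $\beta\in(0,1)$, it is of order $(\log(1/\alpha))^{1-1/\lceil1/\beta\rceil}$. Its supremum over $T$ is of order $\log(1/\alpha)/\log\log(1/\alpha)$. The lower bounds hold for every procedure that keeps LOND's discoveries and never rejects a p-value of one.

If the statistics are e-processes, then LOND and e-LOND with nonincreasing discounts have FDR at most $3.11\alpha$, and an explicit finite-population correction gives FDR at most $\alpha$. Some correction is necessary: when stopping depends on earlier experiments, the FDR of e-LOND can exceed $\alpha$.
\end{abstract}

\tableofcontents

\section{Introduction}

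A stream of experiments often draws on one pool of subjects. A company gives each A/B test its own random share of the users, and a laboratory divides a stock of specimens among candidate treatments. Every experiment then sees a simple random sample, but the experiments are dependent, because the early samples reveal who is left for the later ones.

Suppose that hypotheses $H_1,\dots,H_T$ are tested in order, and that $\cH_0\subseteq[T]=\{1,\dots,T\}$ indexes the true nulls. An online algorithm outputs discovery sets $\emptyset=\cR_0\subseteq\cR_1\subseteq\dots\subseteq\cR_T$. Its errors are measured by
\[
\FDP(\cR)=\frac{|\cR\cap\cH_0|}{|\cR|\vee1},\qquad
\FDR(\cR)=\E[\FDP(\cR)],\qquad
\SupFDR=\E\Big[\max_{t\le T}\FDP(\cR_t)\Big].
\]
The LOND algorithm \cite{JM} has FDR at most $\alpha$ for independent p-values. Under arbitrary dependence, r-LOND divides its $t$th test level by $\ell_t=\sum_{i\le t}1/i$. Xu and Ramdas \cite{XR} showed that e-values need no such division, and called the resulting algorithm e-LOND.

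Two of the settings that motivate \cite{XR} are sampling without replacement (WoR) and \emph{doubly sequential} inference, in which each experiment in the stream is itself a sequential test. That paper handles both as cases of arbitrary dependence. We ask how far its guarantees can be improved when the two settings are combined.

\paragraph{P-processes vs.\ e-processes.}
A sequential test may report an anytime-valid p-value, which we call a p-process, or an e-process. The reciprocal of the running maximum of an e-process is a p-process, and \cite{XR} gives it the same harmonic correction as any other p-value. Under sampling WoR the two classes turn out to have different worst cases.

\paragraph{Our contributions.}
Throughout, batches have equal size and are allotted in advance, and each test process is computed from its own batch. Section~\ref{sec:model} gives the model.
\begin{enumerate}
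\item \emph{The worst-case FDR of LOND, up to constants.} For p-processes and nonincreasing discount sequences, Theorem~\ref{thm:main} gives matching upper and lower bounds for all $T$ and $\alpha$. The inflation is not monotone in $T$. For small $\alpha$ it follows the harmonic factor up to a peak of order $\log(1/\alpha)/\log\log(1/\alpha)$. It then falls through the powers $\dots,\frac34,\frac23,\frac12$ of $\log(1/\alpha)$, and settles at $\log\log(1/\alpha)$.

\item \emph{A lower bound without optional stopping.} The examples behind Theorem~\ref{thm:main} abandon experiments on the basis of earlier data. Theorem~\ref{thm:fixed} comes within a factor of order $(\log\log(1/\alpha))^2$ of the peak with every experiment run to completion.

\item \emph{A constant bound for e-processes.} With nonincreasing discounts, LOND on running maxima and e-LOND on stopped values have $\SupFDR\le3.11\alpha$ (Theorem~\ref{thm:eprocess}). For exact control, $\ell_t$ can be replaced by a factor that is at most $7/6$ until a tenth of the population has been allotted. It cannot be replaced by one, even for e-LOND (Proposition~\ref{prop:elond}).
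\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:lond} treats p-processes and Section~\ref{sec:e} treats e-processes. Related work is in Section~\ref{sec:related}, the proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists the remaining gaps.

\section{Doubly sequential inference in a finite population}\label{sec:model}

Let $T\ge2$. The population has $K\ge NT$ units, each with a fixed outcome for every experiment. The units are put in uniformly random order, and the batch $B_t$ lists those in positions $(t-1)N+1,\dots,tN$. Experiment $t$ also has an independent random seed $\omega_t$. Put
\[
\cG_t^i=\sigma(\omega_t,\text{ the first $i$ units of }B_t),\qquad
\cF_t=\sigma(B_1,\omega_1,\dots,B_t,\omega_t).
\]
Experiment $t$ computes a nonnegative process adapted to $(\cG_t^i)_{0\le i\le N}$, of one of two kinds.
\begin{itemize}
\item A \emph{p-process} $(P_t^i)_i$ is nonincreasing in $i$. If $t\in\cH_0$, then $\PP(P_t^N\le x)\le x$ for all $x\ge0$.
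\item An \emph{e-process} $(M_t^i)_i$ satisfies $\E[M_t^\tau]\le1$ for all stopping times $\tau$ of $(\cG_t^i)_i$ if $t\in\cH_0$. It induces the p-process $P_t^i=1/\max_{j\le i}M_t^j$.
\end{itemize}
So each test need only be valid for a single sample drawn WoR from the whole population, as in \cite{WR}. For an e-process computed from outcomes it suffices to check stopping times of the outcomes, since, given the outcomes seen so far, the labels of the units seen are independent of the outcomes to come. We assume no monotonicity in the outcomes, so two-sided tests and heterogeneous effects are covered.

Experiment $t$ ends at a stopping time $\tau_t\le N$ of the larger filtration $(\cF_{t-1}\vee\cG_t^i)_i$. It reports $P_t=P_t^{\tau_t}$ or $E_t=M_t^{\tau_t}$, and its unused units are not reassigned. The larger filtration is needed even for the rule ``stop once $H_t$ can be rejected'', because the test level depends on earlier experiments. An \emph{instance} is a choice of $N$, $K$, $\cH_0$, the processes and the stopping times.

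We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. Logarithms are natural unless a base is shown.

\section{LOND: the price of sampling without replacement}\label{sec:lond}

\subsection{Prior work: the LOND, r-LOND and e-LOND algorithms}

Fix $\alpha\in(0,1)$ and a \emph{discount sequence} $(\gamma_t)$, that is, nonnegative numbers with sum at most one. LOND rejects $H_t$ if $P_t\le\alpha_t$, where
\[
\alpha_t=\alpha\gamma_t\kappa_t,\qquad \kappa_t=|\cR_{t-1}|+1.
\]
The e-LOND algorithm uses the same formula and rejects if $E_t\ge1/\alpha_t$. With its usual reshaping function, r-LOND tests $P_t$ at level $\alpha\gamma_t\kappa_t/\ell_t$.

\begin{fact}[{\cite[Theorem 1]{XR}}]\label{fact:elond}
If $\E[E_t]\le1$ for all $t\in\cH_0$, then e-LOND has $\FDR(\cR_t)\le\alpha$ for all $t$, under any dependence.
\end{fact}

The analyses of these algorithms \cite{ZRJ,XR} rest on the pathwise inequality
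\begin{equation}\label{eq:path}
\max_{t\le T}\FDP(\cR_t)\le\sum_{t\in\cH_0}\frac{\ind{t\in\cR_t}}{\kappa_t},
\end{equation}
which holds because every discovery set containing $t$ has at least $\kappa_t$ elements. If the batches were independent, \eqref{eq:path} would give $\SupFDR\le\alpha$ for LOND with all the stopping times above. Any inflation in our model is therefore due to the finite population. Under arbitrary dependence the terms of \eqref{eq:path} are bounded as follows.

\begin{fact}[\cite{BY,BR}]\label{fact:harmonic}
If $\PP(P\le x)\le x$ for all $x\ge0$, $a\ge0$, and $\kappa$ is any random element of $[t]$, then $\E[\ind{P\le a\kappa}/\kappa]\le a\ell_t$. Hence LOND has $\SupFDR\le\alpha\ell_T$.
\end{fact}

\subsection{The worst-case FDR of LOND}

Let $L=\log(1/\alpha)$ and $\lambda=\log T$, and write
\[
L=(m-1)\lambda+s,\qquad m=\lceil L/\lambda\rceil,\qquad 0<s\le\lambda.
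\]
Set $\Phi_0(x)=0$, $\Phi_1(x)=\log(2+x)$ and $\Phi_k(x)=(1+x)^{1-1/k}$ for $k\ge2$. Define
\[
\Lambda(T,\alpha)=\Phi_m(s)+\Phi_{m-1}(\lambda).
\]
Our main result says that $\Lambda$ is the price of sampling WoR.

\begin{theorem}\label{thm:main}
Let $T\ge2$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For every instance with p-processes and every nonincreasing discount sequence, LOND has $\SupFDR\lesssim\alpha\Lambda(T,\alpha)$.
\item[(b)] There is an instance with p-processes and $K=NT$ on which LOND with $\gamma_t=1/T$ has $\FDR(\cR_T)\gtrsim\alpha\Lambda(T,\alpha)$. On this instance the same bound holds for every procedure, online or offline, that rejects all the hypotheses this LOND rejects and none with $P_t=1$.
\end{enumerate}
\end{theorem}

Part (b) limits improvements of r-LOND in this model. A procedure with FDR at most $\alpha$ that never rejects a p-value of one can dominate uniformly weighted LOND at level $a$ only if $a\Lambda(T,a)\lesssim\alpha$. By part (a), LOND itself meets this limit up to a constant.

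\begin{corollary}\label{cor:regimes}
The inflation $\Lambda$ behaves as follows.
\begin{enumerate}
\item[(i)] If $T\ge1/\alpha$, then $\Lambda=\log(2+L)$.
\item[(ii)] If $T=\lceil\alpha^{-\beta}\rceil$ for a fixed $\beta\in(0,1)$, then $\Lambda$ is of order $L^{1-1/\lceil1/\beta\rceil}$ as $\alpha\to0$, with constants depending on $\beta$.
\item[(iii)] If $L\ge\lambda\log\lambda$, then $\Lambda\asymp\log T$, the order of the harmonic factor.
\item[(iv)] For all small enough $\alpha$, $\sup_T\Lambda(T,\alpha)\asymp L/\log L$.
\end{enumerate}
\end{corollary}

The exponent jumps because units are indivisible. Informally, an event of probability about $T^{-k}$ can require a batch to contain $k$ named units, but cannot require $k+1$. Suppose a fraction $x$ of the population remains and the $k$ units have not appeared. The event is then $x^{-k}$ times more likely than it was at the start. If the test level ranges over $J$ dyadic scales and each scale has its own $k$ units, a null can be inflated by about $\min(J,x^{-k})$. The integral of this over $x\in(0,1)$ is of order $\Phi_k(J)$. Section~\ref{sec:lower} turns this into a construction. The upper bound comes from a moment inequality, Lemma~\ref{lem:moment}, which shows that other events cannot do substantially better.

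\subsection{Fixed sample sizes}

In the construction for Theorem~\ref{thm:main}(b), the stopping rule notices which units are missing. LOND's own count of discoveries can be made to do this job.

\begin{theorem}\label{thm:fixed}
Let $T$ be large enough and $L\ge800\lambda(\log\lambda)^3$. There is an instance with $\tau_t=N$ for all $t$ on which LOND with $\gamma_t=1/T$ has $\FDR(\cR_T)\ge\alpha\lambda/100$. Consequently, for all small enough $\alpha$, some $T$ and some instance without optional stopping give $\FDR(\cR_T)\gtrsim\alpha L/(\log L)^3$.
\end{theorem}

The proof is in Section~\ref{sec:fixedproof}.

\section{FDR control with e-processes}\label{sec:e}

Define the finite-population correction $c_t$ by
\[
\rho_t^2=\frac{(t-1)N^2}{(K-N)(K-(t-1)N)},\qquad
c_t=\min\big\{\ell_t,\ 1+\rho_t\sqrt{5t/2}\big\}.
\]
If $x=tN/K<1$ is the fraction of the population allotted so far, then $t\rho_t^2\le x^2/(1-x)$. In particular $c_t\le7/6$ when $x\le1/10$.

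\begin{theorem}\label{thm:eprocess}
Consider any instance with e-processes and any constants $a_t\ge0$. An online algorithm whose $t$th decision is $\cF_t$-measurable, and which rejects $H_t$ only if $a_t\kappa_t\max_iM_t^i\ge1$, satisfies
\[
\SupFDR\le\sum_{t\in\cH_0}a_tc_t.
\]
The following therefore hold both for LOND on the induced p-processes and for e-LOND.
\begin{enumerate}
\item[(a)] For any discount sequence, the corrected levels $\alpha\gamma_t\kappa_t/c_t$ give $\SupFDR\le\alpha$.
\item[(b)] For any nonincreasing discount sequence, the uncorrected levels give $\SupFDR\le3.11\alpha$.
\item[(c)] For $\gamma_t=1/(t(t+1))$, the uncorrected levels give $\SupFDR\le\alpha(1+O(T^{-1}\log T))$.
\end{enumerate}
\end{theorem}

Since $c_t\le\ell_t$, corrected LOND makes every discovery that r-LOND makes from the same p-values. Part (c) covers the design and discount sequence of the WoR simulation in \cite{XR}, where running maxima are passed to r-LOND. Almost all of the harmonic correction is unnecessary there.

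The proof, in Section~\ref{sec:eproof}, stops the e-process when it first reaches the lowest threshold that LOND could use. The remaining thresholds are at most $t$ times higher, and on that range a correlation bound suffices. A general p-process offers no such intermediate time.

One might expect e-LOND to need no correction at all. The next example shows that it does.

\begin{proposition}\label{prop:elond}
For all small enough $\alpha$, there are $T$ and an instance with e-processes on which e-LOND with $\gamma_t=1/T$ has $\FDR(\cR_T)\ge1.009\alpha$.
\end{proposition}

This is consistent with Fact~\ref{fact:elond}. The stopping times in the example use earlier batches, and the stopped values are then not e-values.

\section{Related work}\label{sec:related}

\paragraph{Online multiple testing.}
Fischer, Xu and Ramdas \cite{FXR} extend the guarantees of e-LOND and r-LOND to SupFDR. They also give bounds of order $\alpha\log(1/\alpha)$ under positive or weak negative dependence among the nulls, building on Su \cite{Su} and on Chi, Ramdas and Wang \cite{CRW}. Sampling WoR is an example in \cite{CRW}, through negative association, which requires statistics that are monotone in a common direction. Our model has neither sign of dependence in general. When a population with mean zero is split in half, the two sample means are opposite, so one-sided p-values are countermonotone and two-sided ones are equal. Xu, Fischer and Ramdas \cite{XFR} improve e-LOND and r-LOND under arbitrary dependence by closure and donation. Their p-value procedures retain a harmonic factor.

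\paragraph{Worst-case FDR.}
Matching the number of discoveries to the size of a null p-value is the usual source of logarithmic lower bounds \cite{GR,Su}, and we use it too. The difficulty here is that the match must be made in advance, from disjoint samples. Recent work studies the inflation of the offline Benjamini--Hochberg procedure under Gaussian dependence \cite{Dob,Lei} and under conditional independence \cite{LZ}. We know of no earlier matching bounds for sampling WoR.

\paragraph{E-processes and filtrations.}
Wang, Dandapanthula and Ramdas \cite{WDR} showed that stopping an e-process with information from other streams can destroy the e-value property, and Proposition~\ref{prop:elond} exploits this effect. They restore validity under a Markov condition, which sampling WoR violates, or by adjusters \cite{CR}, which shrink large values by an unbounded factor. Running maxima are studied in \cite{TGH}, and for e-processes valid in a common filtration in \cite{Common}. Theorem~\ref{thm:eprocess} needs neither an adjuster nor validity in a common filtration.

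\paragraph{Inequalities for random subsets.}
Lemma~\ref{lem:corr} is a classical maximal correlation bound, proved here for completeness. Lemma~\ref{lem:moment} separates a few influential units from the rest, an idea familiar from global hypercontractivity \cite{KLLM,FKLM}. Its entropy step resembles the proof of Chang's inequality in \cite{IMR}. What we need beyond these ideas is the exact integer exponent of the unsampled fraction.

\section{Omitted proofs}\label{sec:proofs}

\subsection{Three lemmas on disjoint samples}

In the first two lemmas, $S$ and $W$ are disjoint, uniformly random ordered samples of sizes $n\ge1$ and $w\ge0$ from $K>n$ units, and
\[
\rho^2=\frac{nw}{(K-n)(K-w)}.
\]
A function of either sample may also use its own independent randomness. For $S=B_t$ and $W=(B_1,\dots,B_{t-1})$ we have $\rho=\rho_t$. Since $K\ge NT$,
\begin{equation}\label{eq:rho}
\rho_t^2\le\frac{t-1}{(T-1)(T-t+1)}\le\frac{t}{T(T-t+1)}.
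\end{equation}

\begin{lemma}\label{lem:corr}
Every square-integrable function $f$ of $S$ satisfies $\Var(\E[f\mid W])\le\rho^2\Var(f)$.
\end{lemma}

\begin{proof}
We may replace $f$ by $\E[f\mid S]$. Let $\cW_i$ be generated by the first $i$ units of $W$, and put $K_i=K-i$. Work conditionally on $\cW_i$, where $i<w$. Let $u$ be the next unit of $W$ and $g(u)=\E[f\mid\cW_{i+1}]-\E[f\mid\cW_i]$. The values of $g$ on the $K_i$ remaining units sum to zero, so
\[
\E[g(u)\mid S]=-\frac1{K_i-n}\sum_{v\in S}g(v).
\]
By the variance formula for a sample total, this has variance $\eta_i\Var(g)$, where $\eta_i=n/((K_i-1)(K_i-n))$. As $\Var(g)=\Cov(f,\E[g(u)\mid S])$, Cauchy--Schwarz gives $\Var(g)\le\eta_i\Var(f)$. Removing the conditioning,
\[
\E\Var(f\mid\cW_{i+1})\ge(1-\eta_i)\,\E\Var(f\mid\cW_i),\qquad
1-\eta_i=\frac{K_i(K_i-n-1)}{(K_i-1)(K_i-n)}.
\]
The product over $i<w$ telescopes to $K(K-n-w)/((K-w)(K-n))=1-\rho^2$.
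\end{proof}

\begin{lemma}\label{lem:control}
Let $X$ be a function of $S$ with $\PP(X\le k)\le pk$ for all integers $k\ge1$. Let $\kappa\ge1$ be an integer-valued function of $W$. Then
\[
\E\big[\ind{X\le\kappa}/\kappa\big]\le p+\rho\sqrt{5p/2}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the randomized probability integral transform of $X$. It is uniform on $[0,1]$, and $X\le k$ implies $U\le pk$. Put $f_k=\ind{U\le pk}/k$ and $D_k=\E[f_k\mid W]-\E f_k$. The expectation in the lemma is at most $p+\E\sup_k|D_k|$. Direct integration gives
\[
\E f_1^2\le p,\qquad \E(f_k-f_{k+1})^2\le\frac p{k(k+1)},\qquad
\E(f_k+f_{k+1})^2\le\frac{p(4k+1)}{k(k+1)}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:corr},
\[
\E|D_k^2-D_{k+1}^2|\le\rho^2p\,\frac{\sqrt{4k+1}}{k(k+1)}
\le4\rho^2p\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big).
\]
The last step uses $(4k+1)(\sqrt k+\sqrt{k+1})^2\le(4k+1)(4k+2)\le16k(k+1)$. Since $D_k\to0$, we have $2\sup_kD_k^2\le D_1^2+\sum_k|D_k^2-D_{k+1}^2|$. Hence $\E\sup_kD_k^2\le5\rho^2p/2$.
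\end{proof}

For the third lemma, put $\pi_t=1-t/T$ and recall that $\lambda=\log T$.

\begin{lemma}\label{lem:moment}
Let $T$ exceed a universal constant. Suppose that $k$ is an integer with $1\le k\le\lambda-1$, that $\pi_t\ge1/\lambda$, and that $(\lambda^9/T)^{k+1}\le p\le1$. Then every $A\in\cG_t^N$ with $\PP(A)\le p$ satisfies
\[
\big(\E\big[\PP(A\mid\cF_{t-1})^\lambda\big]\big)^{1/\lambda}\le4p\,\pi_t^{-k}.
\]
\end{lemma}

\begin{proof}
Replace $A$ by its union with an independent event of probability $p$. Reveal the $w=(t-1)N$ units of the earlier batches one at a time. With $\cW_i$ and $K_i$ as before, put $Z_i=\PP(A\mid\cW_i)$. Then $Z_0\le2p$, $Z_i\ge p$ for all $i$, and $Z_w=\PP(A\mid\cF_{t-1})$.

Fix $i<w$ and work conditionally on $\cW_i$. For each remaining unit $u$ let $q(u)=\PP(u\in B_t\mid A)$. These numbers have average $\bar q=N/K_i$, and
\[
\frac{\bar q}{1-\bar q}=\frac N{K_i-N}\le\frac1{T-t}\le\frac\lambda T.
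\]
Revealing $u$ next has the same effect on $B_t$ as conditioning on $u\notin B_t$. Therefore
\begin{equation}\label{eq:step}
Z_{i+1}=Z_i(1+y(u)),\qquad y(u)=\frac{\bar q-q(u)}{1-\bar q}\in[-1,1/\lambda],
\end{equation}
where $u$ is uniform on the remaining units and $\sum_uy(u)=0$.

\emph{An entropy bound.} Maclaurin's inequality gives $\E\prod_{u\in B_t}(q(u)/\bar q)\le1$. The expectation of this product given $A$ is thus at most $1/p$. By Jensen's inequality,
\[
\sum_uq(u)\log(q(u)/\bar q)\le\log(1/p)\le\lambda^2.
\]
Taylor's theorem gives $q\log(q/\bar q)-q+\bar q\ge(q-\bar q)^2/(2(q\vee\bar q))$, so
\begin{equation}\label{eq:entropy}
\sum_u\frac{(q(u)-\bar q)^2}{q(u)\vee\bar q}\le2\lambda^2.
\end{equation}

\emph{Influential units.} Let $V=\{u:q(u)>\lambda^{-4}\}$. For large $T$ we have $2\bar q\le\lambda^{-4}$, and \eqref{eq:entropy} yields
\[
|V|\le8\lambda^6,\qquad\sum_{u\notin V}(q(u)-\bar q)^2\le2\lambda^{-2}.
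\]
Let $Y=|B_t\cap V|$. We have $Y\le k+\binom Y{k+1}$ and $\E\binom Y{k+1}\le(|V|\bar q)^{k+1}$. Hence
\[
\sum_{u\in V}q(u)=\E[Y\mid A]\le k+\frac{(8\lambda^7/T)^{k+1}}p\le k+\frac1\lambda.
\]

\emph{Growth of the moment.} Put $\phi(y)=(1+y)^\lambda-1-\lambda y$. For $u\in V$ we have $y(u)<0$, so $\phi(y(u))\le\lambda q(u)/(1-\bar q)$. On $[-1,1/\lambda]$, Taylor's theorem gives $\phi(y)\le e\lambda^2y^2/2$. Using the first bound on $V$ and the second off $V$,
\[
\sum_u\phi(y(u))\le\frac{\lambda k+1}{1-\bar q}+\frac e{(1-\bar q)^2}\le\frac{\lambda k+4}{1-\bar q}.
\]
With \eqref{eq:step}, this gives
\[
\E[Z_{i+1}^\lambda\mid\cW_i]\le Z_i^\lambda\Big(1+\frac{\lambda k+4}{K_i-N}\Big).
\]
Finally, $\sum_{i<w}1/(K_i-N)\le\log\frac{K-N}{K-tN}\le\log(1/\pi_t)$. Iterating, for large $T$,
\[
(\E Z_w^\lambda)^{1/\lambda}\le2p\,\pi_t^{-k-4/\lambda}\le2\lambda^{4/\lambda}p\,\pi_t^{-k}\le4p\,\pi_t^{-k}.\qedhere
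\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}

We always have $\Lambda\ge\log2$, so Fact~\ref{fact:harmonic} settles bounded $T$. Assume that $T$ is large. If $m\ge\log\lambda$, then
\begin{equation}\label{eq:largem}
\Lambda\ge\Phi_{m-1}(\lambda)\ge(1+\lambda)^{1-1/(\log\lambda-1)}\gtrsim\lambda,
\end{equation}
and Fact~\ref{fact:harmonic} again suffices. So assume $m<\log\lambda$.

For $t\in\cH_0$ and integers $j\ge0$, put
\[
Q_{t,j}=2^j\,\PP(P_t^N\le2^{-j}\mid\cF_{t-1}),
\]
so that $\E Q_{t,j}\le1$. Indices with $\gamma_t=0$ contribute nothing. For the others, $\alpha_t$ is $\cF_{t-1}$-measurable and lies in $[\alpha\gamma_t,\alpha]$, because $\kappa_t\le t\le1/\gamma_t$. On the event $2^{-j-1}<\alpha_t\le2^{-j}$ we have
$\PP(P_t\le\alpha_t\mid\cF_{t-1})/\kappa_t\le2\alpha\gamma_tQ_{t,j}$. By \eqref{eq:path},
\begin{equation}\label{eq:scales}
\SupFDR\le2\alpha\sum_{t\in\cH_0}\gamma_t\,\E\max\{Q_{t,j}:\alpha\gamma_t\le2^{-j}<2\alpha\}.
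\end{equation}
We split the range of $j$ and bound the contribution of each part to the sum. Two remarks are used repeatedly. A set of $n$ indices has expected maximum at most $n$. Also, if $b_t\ge0$ is nondecreasing, Chebyshev's sum inequality gives
\begin{equation}\label{eq:cheb}
\sum_{t\le T}\gamma_tb_t\le\frac1T\sum_{t\le T}b_t.
\end{equation}

\emph{Levels below $\alpha/T$.} At most $1+(\log_2(1/(T\gamma_t)))_+$ indices satisfy $\alpha\gamma_t\le2^{-j}<\alpha/T$. Since $x\log_2(1/x)\le1$, they contribute at most $2$ in total.

\emph{Levels at least $1/T$.} Lemma~\ref{lem:corr} gives $\Var(Q_{t,j})\le\rho_t^22^j$. By \eqref{eq:rho},
\[
\E\max_{2^j\le T}Q_{t,j}\le1+\Big(\sum_{2^j\le T}\rho_t^22^j\Big)^{1/2}\le1+\sqrt{\frac{2T}{T-t+1}}.
\]
By \eqref{eq:cheb}, these indices contribute at most $1+2\sqrt2$.

\emph{The remaining levels.} These form the two sets
\[
I_m=\{j:\alpha/T\le2^{-j}<T^{-m}\},\qquad
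I_{m-1}=\{j:T^{-m}\le2^{-j}<\min(2\alpha,1/T)\}.
\]
The second is empty if $m=1$. Because $\alpha=T^{1-m}e^{-s}$, we have $|I_m|\le1+s/\log2$ and $|I_{m-1}|\le2+\lambda/\log2$. Both sizes are at most $2\lambda$, and every $j\in I_k$ satisfies $2^{-j}\ge T^{-(k+1)}$.

Let $k\in\{m-1,m\}$ with $k\ge1$, and put $I_k'=\{j\in I_k:2^{-j}\ge(\lambda^9/T)^{k+1}\}$. We claim that
\[
\E\max_{j\in I_k'}Q_{t,j}\le\min\{|I_k|,\,8\pi_t^{-k}\}.
\]
If $\pi_t\ge1/\lambda$, Lemma~\ref{lem:moment} bounds the left side by $(\sum_j\E Q_{t,j}^\lambda)^{1/\lambda}\le4(2\lambda)^{1/\lambda}\pi_t^{-k}\le8\pi_t^{-k}$. If $\pi_t<1/\lambda$, the minimum equals $|I_k|$. This proves the claim. By \eqref{eq:cheb}, the set $I_k'$ contributes at most
\[
\frac{|I_k|}T+\int_0^1\min\{|I_k|,8x^{-k}\}\,dx\lesssim\Phi_k(|I_k|).
\]
Here we used that, for $n\ge1$, the integral $\int_0^1\min\{n,x^{-k}\}\,dx$ equals $1+\log n$ if $k=1$ and is at most $2n^{1-1/k}$ if $k\ge2$. The sets $I_k'$ therefore contribute $O(\Lambda)$.

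It remains to count the indices in the sets $I_k\setminus I_k'$. There are $O(m\log\lambda)$ of them. If $m\ge3$, this is $O((\log\lambda)^2)$, while $\Phi_{m-1}(\lambda)\ge\sqrt\lambda$. If $m=2$, it is $O(\Phi_1(\lambda))$. If $m=1$, such indices exist only when $\alpha/T<(\lambda^9/T)^2$. In that case $s>\lambda-18\log\lambda\ge\lambda/2$, so their number is $O(\Phi_1(s))$. They contribute $O(\Lambda)$ in every case, and \eqref{eq:scales} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

\paragraph{Conventions for the examples.}
We take $K=NT$ and mark a number of units that does not depend on $N$. A unit's outcome reveals its mark. All coins are independent and come from the seeds. Non-null statistics are unrestricted, as is the case when the true outcomes are impossible under the null.

A batch contains $n$ given units with probability at most $T^{-n}$. We use this bound to check validity for finite $N$. As $N\to\infty$, the batch indices of the marked units converge in law to independent uniform elements of $[T]$. Our lower bounds on the FDP are functions of these indices and the coins. We therefore compute their expectations in the limit, and a large finite $N$ loses an arbitrarily small amount.

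\paragraph{Reduction.}
We prove that FDR $\gtrsim\alpha\Phi_k(y)$ is attainable whenever
\begin{equation}\label{eq:ky}
k\ge1,\qquad0<y\le\lambda,\qquad\alpha\le T^{1-k}e^{-y}.
\end{equation}
This suffices, because \eqref{eq:ky} holds for $(k,y)=(m,s)$, and for $(k,y)=(m-1,\lambda)$ when $m\ge2$.

If $y$ is below a large universal constant, then $\Phi_k(y)\lesssim1$. Let all hypotheses be null, with independent uniform p-values. The FDR is at least $1-(1-\alpha/T)^T\ge\alpha/2$. We may thus assume that $y$, and hence $T$, is large. Put $J=\lfloor y/2\rfloor$, so that
\begin{equation}\label{eq:J}
2^J\le\sqrt T,\qquad \alpha2^J\le T^{1-k}/4.
\end{equation}

\paragraph{The stream.}
The stream ends with $d$ phases. If $k\ge2$, take $d=1$ and $J_1=J$. If $k=1$, take $d=\lfloor\log_2J\rfloor-1$ and $J_b=2^b$ for $b\in[d]$. In both cases $\sum_bJ_b\le J$. Put
\[
x_b=(4J_b)^{-1/k},\qquad h_b=\lfloor x_bT/4\rfloor\ge TJ_b^{-1/k}/32.
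\]
Phase $b$ consists of $2^J$ non-nulls followed by $h_b$ nulls. For large $T$ we have $d2^J\le T/(8J)\le x_bT/2$, and therefore
\begin{equation}\label{eq:room}
d2^J+\sum_{b'\ge b}h_{b'}\le x_bT.
\end{equation}
In particular, the phases fit into the stream. All positions before them are nulls with p-value one. Every null experiment is run to completion.

\paragraph{The null p-values.}
There are $\sum_bJ_b$ types of marked units, with $k$ units of each type. Phase $b$ owns $J_b$ types, and types are numbered $1,2,\dots$ in order of phase. A null in phase $b$ \emph{triggers} a type $j$ of that phase if its batch contains all $k$ units of type $j$ and a coin with bias $\alpha2^{j-1}T^{k-1}$ lands heads. The bias is at most one by \eqref{eq:J}. The probability of triggering $j$ is at most $\alpha2^{j-1}/T$, with equality in the limit.

The p-process equals one before step $N$. Its final value is $\alpha2^j/T$ for the least type $j$ triggered, and one if there is none. It is valid because $\sum_{i\le j}\alpha2^{i-1}/T\le\alpha2^j/T$.

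\paragraph{The stopping rule.}
A non-null has $P_t^0=1$ and $P_t^i=0$ for $i\ge1$. It is either run, giving $P_t=0$, or abandoned at time zero, giving $P_t=1$. Call a type \emph{unseen} if none of its units lies in a null batch that precedes its phase.

Suppose that at the start of a phase nothing has been triggered, and exactly one type $j$ of that phase is unseen. The experimenter then runs just enough of the phase's non-nulls to bring the total number of zero p-values to $2^j-1$. This is possible because earlier phases own smaller types. All other non-nulls are abandoned. The rule uses only the results of completed experiments.

\paragraph{The FDR.}
For a type $j$ of phase $b$, let $G_j$ be the event that $j$ is triggered, no other type is ever triggered, and no other type of phase $b$ is unseen. At most one batch can trigger $j$, so $j$ is triggered with probability $h_b\alpha2^{j-1}/T$.

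The other two conditions involve only other types, so they are independent of this event. Another type is triggered with probability at most $\alpha2^J\le1/4$. By \eqref{eq:room}, each type of phase $b$ is unseen with probability at most $x_b^k=1/(4J_b)$. Hence
\[
\PP(G_j)\ge\frac{h_b\alpha2^j}{4T}.
\]
On $G_j$, type $j$ is unseen, because its units lie in a null batch of phase $b$. The stream then contains exactly $2^j-1$ zero p-values, followed later by one null p-value equal to $\alpha2^j/T$. All other p-values equal one. LOND rejects exactly these $2^j$ hypotheses, and so does every procedure in the statement. The FDP is $2^{-j}$. The events $G_j$ are disjoint, so
\[
\FDR\ge\frac\alpha{4T}\sum_bJ_bh_b\ge\frac\alpha{128}\sum_bJ_b^{1-1/k}.
\]
The last sum is $J^{1-1/k}$ if $k\ge2$ and $\lfloor\log_2J\rfloor-1$ if $k=1$. In both cases it is $\gtrsim\Phi_k(y)$.\qed

\subsection{Proof of Corollary~\ref{cor:regimes}}

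In (i), $m=1$ and $s=L$. In (ii), $L/\lambda$ tends to $1/\beta$ and never exceeds it. Eventually $m=\lceil1/\beta\rceil\ge2$, and $s/L\to1-(m-1)\beta>0$, so the term $\Phi_m(s)$ dominates. Part (iii) follows from \eqref{eq:largem} and $\log2\le\Lambda\lesssim\lambda$.

For the lower bound in (iv), apply (iii) to a $T$ with $L/(2\log L)\le\lambda\le L/\log L$. For the upper bound we may assume $m\ge2$ and $\lambda\ge\sqrt L$. Then $m\le2L/\lambda$, and
\[
\Lambda\lesssim\lambda^{1-1/m}\le\lambda\exp\Big(-\frac{\lambda\log L}{4L}\Big)\le\frac{4L}{e\log L}.
\]
This proves (iv).\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixedproof}

\paragraph{Computing with the discovery count.}
Let $\psi$ be a bounded nondecreasing map from the nonnegative integers to themselves, and put $\theta_i=\min\{r:\psi(r)\ge i\}$. A \emph{$\psi$-block} is a run of non-nulls with constant p-values $\alpha(\theta_i+1)/T$, for $i=\max\psi,\dots,1$ in this order. Suppose LOND enters the block with $r$ discoveries. It accepts the hypotheses with $i>\psi(r)$, which come first, and rejects all the others. It therefore leaves with $r+\psi(r)$ discoveries.

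\paragraph{The instance.}
We use the conventions of Section~\ref{sec:lower}. Choose $d$ with $J=2^d\in(\lambda/4,\lambda/2]$, and put
\[
\mu=64d,\qquad r_v=\mu J2^v,\qquad\langle r\rangle=\min\{\lfloor r/\mu+1/2\rfloor,\,J-1\}.
\]
Mark $4d\mu$ units with each of $d$ colors. The number of marked units is $n_0=256d^3\le800(\log\lambda)^3$, so $\alpha\le T^{-n_0}$.

The stream begins with $d$ stages. Stage $b$ opens with a window of $\lfloor T/(4d)\rfloor$ non-nulls. Each has p-value zero if its batch contains a unit of color $b$, and one otherwise. A $\psi$-block follows, with $\psi(r)=\mu\langle r\rangle$ if $b<d$ and $\psi(r)=r_{\langle r\rangle}$ if $b=d$. Since $2^J\le\sqrt T$, the stages use at most $T/4+d\mu J+\mu J2^J\le T/2$ positions for large $T$. All later hypotheses are null.

Let $v\in\{0,\dots,J-2\}$ have binary digits $v_1\dots v_d$, most significant first. At least one digit is zero. Let $U_v$ be the set of all units whose color $b$ has $v_b=0$. A null triggers $v$ if its batch contains $U_v$ and a coin with bias $\alpha r_vT^{|U_v|}/(2T)\le1$ lands heads. This has probability at most $\alpha r_v/(2T)$, with equality in the limit. The null's p-value is $\alpha r_v/T$ for the least $v$ triggered, and one if there is none. It is valid because $\sum_{v'\le v}r_{v'}\le2r_v$.

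\paragraph{Decoding.}
Condition on a given null triggering $v$. The windows with $v_b=0$ yield no discoveries. For $v_b=1$, the numbers $Y_b$ of units of color $b$ in window $b$ are independent binomials, with $|\E Y_b-\mu|\le4d\mu/T$ and $\Var(Y_b)\le\mu$. By Kolmogorov's inequality, their centered partial sums all lie in $(-\mu/4,\mu/4)$ with probability at least $1-16d/\mu=3/4$. Two marked units outside $U_v$ share a batch with probability at most $n_0^2/T$. For large $T$, the following therefore hold together with probability at least $1/2$: each window with $v_b=1$ yields exactly $Y_b$ discoveries, and
\[
\varepsilon_b=\sum_{b'\le b:\,v_{b'}=1}(Y_{b'}-\mu)\quad\text{satisfies}\quad|\varepsilon_b|<\mu/2\quad\text{for all }b.
\]
Let $v^{(b)}$ be the integer with digits $v_1\dots v_b$. On this event, the count after window $b$ is $\mu v^{(b)}+\varepsilon_b$. Indeed, if this holds for $b<d$, the next block raises the count to $2\mu v^{(b)}+\varepsilon_b$, and the next window raises it to $\mu v^{(b+1)}+\varepsilon_{b+1}$. After the last block the count is
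\[
r_v+\mu v+\varepsilon_d\in[r_v,2r_v).
\]
The triggering null is then rejected, and the final FDP is at least $1/(2r_v)$.

These events are disjoint for different $v$, since the ranges $[r_v,2r_v)$ are disjoint. For the same $v$ they are disjoint for different nulls, since $U_v$ is nonempty. In the limit $N\to\infty$,
\[
\FDR(\cR_T)\ge\sum_{v=0}^{J-2}\frac T2\cdot\frac{\alpha r_v}{2T}\cdot\frac12\cdot\frac1{2r_v}=\frac{\alpha(J-1)}{16}>\frac{\alpha\lambda}{100}.
\]
For the last assertion, take $T=\lfloor\exp(L/(800(\log L)^3))\rfloor$.\qed

\subsection{Proof of Theorem~\ref{thm:eprocess}}\label{sec:eproof}

Fix $t\in\cH_0$ with $a_t>0$, and put $X=1/(a_t\max_iM_t^i)$. Rejection of $H_t$ implies $X\le\kappa_t\le t$. By \eqref{eq:path} and Fact~\ref{fact:harmonic}, it suffices to prove
\begin{equation}\label{eq:goal}
\E\big[\ind{X\le\kappa_t}/\kappa_t\big]\le a_t\big(1+\rho_t\sqrt{5t/2}\big).
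\end{equation}
Let $\sigma$ be the first $i$ with $M_t^i\ge1/(a_tt)$, with $\sigma=\infty$ if there is none. The integrand vanishes on $\{\sigma=\infty\}$. On $\{\sigma\le N\}$ define
\[
p=\max_{k\in[t]}\frac{\PP(X\le k\mid\cG_t^\sigma)}k,
\]
and let $k^*$ be the least maximizer. On this event $X\le t$, so $p\ge1/t$. It follows that $\PP(X\le k\mid\cG_t^\sigma)\le pk$ for every integer $k\ge1$.

Let $\tau$ be the first $i$ with $M_t^i\ge1/(a_tk^*)$, and put $\tau=N$ if there is none or if $\sigma=\infty$. This threshold cannot be reached before $\sigma$, and $k^*$ is known at time $\sigma$. Thus $\tau$ is a stopping time of $(\cG_t^i)_i$, and
\begin{equation}\label{eq:budget}
\E[p;\,\sigma\le N]=\E\big[\ind{X\le k^*}/k^*;\,\sigma\le N\big]\le a_t\E[M_t^\tau]\le a_t.
\end{equation}

Now condition on $\cG_t^\sigma$, with $\sigma=i<N$. The rest of $B_t$ and the earlier batches are disjoint uniform samples, of sizes $N-i$ and $w=(t-1)N$, from $K-i$ units. Their parameter $\rho$ satisfies
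\[
\rho^2=\frac{(N-i)w}{(K-N)(K-w-i)}\le\rho_t^2.
\]
Lemma~\ref{lem:control} and $p\ge1/t$ give
\[
\E\big[\ind{X\le\kappa_t}/\kappa_t\mid\cG_t^\sigma\big]\le p+\rho_t\sqrt{5p/2}\le p\big(1+\rho_t\sqrt{5t/2}\big).
\]
If $\sigma=N$, then $X$ is known and the left side is at most $p$. Taking expectations and using \eqref{eq:budget} proves \eqref{eq:goal}.

Part (a) is the case $a_t=\alpha\gamma_t/c_t$. For (b), inequality \eqref{eq:rho} gives
\[
\sum_{t\le T}\rho_t\sqrt t\le\frac1{\sqrt T}\sum_{j\le T}\frac{T-j+1}{\sqrt j}
=\frac1{\sqrt T}\sum_{n\le T}\sum_{j\le n}\frac1{\sqrt j}
\le\frac1{\sqrt T}\sum_{n\le T}(2\sqrt n-1)\le\frac{4T}3,
\]
where the last step uses $\sum_{n\le T}\sqrt n\le\frac23T^{3/2}+\frac12\sqrt T$. As $\rho_t\sqrt t$ is nondecreasing, \eqref{eq:cheb} yields $\sum_t\gamma_tc_t\le1+\frac43\sqrt{5/2}<3.11$. For (c), splitting the sum at $T/2$ shows that
\[
\sum_{t\le T}\gamma_t\rho_t\sqrt t\le\sum_{t\le T}\frac1{(t+1)\sqrt{T(T-t+1)}}\lesssim\frac{\log T}T.
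\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:elond}}

Use the conventions of Section~\ref{sec:lower}, with $100$ marked units and $T$ a multiple of $100$. The stream has three groups.
\begin{enumerate}
\item The first $T/2$ hypotheses are null and are run to completion. Each e-process is constant in time. It equals $T/\alpha$ if a coin with bias $\alpha/T$ lands heads, and zero otherwise. Let $D$ be the number of marked units that do not appear in this group.
\item The next $T/100-1$ hypotheses are non-null, with $M_t^0=1$ and $M_t^i=T/\alpha$ for $i\ge1$. They are all run if the first group made no discovery and $D\le50$. Otherwise they are all abandoned at time zero.
\item The remaining hypotheses are null. Let $\xi_t$ be the indicator of heads for a coin with bias $\alpha/100$, and let $Y_t$ count the marked units in $B_t$. Put
\[
M_t^i=(T/\alpha)\,\xi_t\,\E[Y_t\mid\cG_t^i].
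\]
This is a nonnegative martingale of mean one, with $M_t^0=100\xi_t/\alpha$. It is stopped when it first reaches $1/\alpha_t$, or at time $N$.
\end{enumerate}

Let $N\to\infty$ and then $T\to\infty$. The first group makes a discovery with limiting probability $1-e^{-\alpha/2}$, and the final FDP is then one. This event is independent of the batches and the other coins. Suppose it does not occur.

If $D\le50$, the whole second group is rejected, so $\alpha_t\ge\alpha/100$ throughout the third. Every null there with $\xi_t=1$ is rejected at time zero. By the law of large numbers, the FDP tends to $0.49\alpha/(1+0.49\alpha)$.

If $D>50$, no non-null is rejected. The FDP is one if some marked unit lies in a batch of the third group with $\xi_t=1$. Given $D$, this has limiting probability $1-(1-0.98\alpha/100)^D$.

The limiting lower bound on the FDR is therefore
\[
\alpha\Big(\frac12+0.49\,\E\max\{1,D/50\}\Big)-O(\alpha^2),\qquad D\sim\mathrm{Bin}(100,1/2).
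\]
The formula for the mean absolute deviation of a binomial gives $\E(D/50-1)_+=\binom{100}{50}2^{-101}>0.039$. The coefficient of $\alpha$ thus exceeds $1.0091$. Taking $\alpha$ small, then $T$ large, then $N$ large proves the claim.\qed

\section{Conclusion}\label{sec:conclusion}

For equal batches sampled WoR and nonincreasing discounts, the harmonic bound on the FDR of LOND can be improved to order $\alpha\Lambda(T,\alpha)$ and no further. For e-processes it can be improved to a constant multiple of $\alpha$, though not to $\alpha$ itself when stopping depends on earlier experiments.

Three gaps remain. The constants in Theorem~\ref{thm:main} are not optimized, so that theorem gives rates rather than a numerical correction. The best constant for e-processes is only located between $1.009$ and $3.11$. Without optional stopping, the largest inflation for p-values is only located between the orders $L/(\log L)^3$ and $L/\log L$.

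\begin{thebibliography}{99}
\bibitem{BY} Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics}, 29, 2001.
\bibitem{BR} G.~Blanchard and E.~Roquain. Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics}, 2, 2008.
\bibitem{CRW} Z.~Chi, A.~Ramdas and R.~Wang. Multiple testing under negative dependence. arXiv:2212.09706.
\bibitem{CR} Y.~J.~Choe and A.~Ramdas. Combining evidence across filtrations. arXiv:2402.09698.
\bibitem{Dob} E.~Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\bibitem{Common} \emph{E-processes in a common filtration: a dependence structure for merging p-values}. arXiv:2612.26661.
\bibitem{FKLM} Y.~Filmus, G.~Kindler, N.~Lifshitz and D.~Minzer. Hypercontractivity on the symmetric group. arXiv:2009.05503.
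\bibitem{FXR} L.~Fischer, Z.~Xu and A.~Ramdas. An online generalization of the (e-)Benjamini--Hochberg procedure. arXiv:2407.20683.
\bibitem{GR} W.~Guo and M.~B.~Rao. On control of the false discovery rate under no assumption of dependency. \emph{Journal of Statistical Planning and Inference}, 138, 2008.
\bibitem{IMR} R.~Impagliazzo, C.~Moore and A.~Russell. An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics}, 28, 2014.
\bibitem{JM} A.~Javanmard and A.~Montanari. On online control of false discovery rate. arXiv:1502.06197.
\bibitem{KLLM} P.~Keevash, N.~Lifshitz, E.~Long and D.~Minzer. Global hypercontractivity and its applications. arXiv:2103.04604.
\bibitem{Lei} L.~Lei. How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.
\bibitem{LZ} Z.~Li and Z.~Zhang. Sharp false discovery rate bounds for the Benjamini--Hochberg procedure under conditional independence. arXiv:2612.48850.
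\bibitem{Su} W.~J.~Su. The FDR-linking theorem. arXiv:1812.08965.
\bibitem{TGH} Y.~Tavyrikov, J.~J.~Goeman and R.~de Heide. Carefree multiple testing with e-processes. arXiv:2501.19360.
\bibitem{WDR} H.~Wang, S.~Dandapanthula and A.~Ramdas. Anytime-valid FDR control with the stopped e-BH procedure. arXiv:2502.08539.
\bibitem{WR} I.~Waudby-Smith and A.~Ramdas. Confidence sequences for sampling without replacement. \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{XFR} Z.~Xu, L.~Fischer and A.~Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
\bibitem{XR} Z.~Xu and A.~Ramdas. Online multiple testing with e-values. arXiv:2311.06412.
\bibitem{ZRJ} T.~Zrnic, A.~Ramdas and M.~I.~Jordan. Asynchronous online testing of multiple hypotheses. \emph{Journal of Machine Learning Research}, 22, 2021.
\end{thebibliography}

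\end{document}
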